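# A Short Proof of the Regret Bound for Contextual Bandits with Realized-Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In dosage selection and related problems, the action scales both the mean and the noise of the outcome, which makes it natural to constrain the realized cost. Dragazis and Pacchiano introduced High-Probability Constrained UCB for this setting and bounded its regret by $\tilde{\mathcal O}(d\sqrt T)$. We give a short, self-contained proof of their bound. The largest safe action is a Lipschitz function of the mean cost, and the sign of the mean reward determines which single estimation error matters in a round. One log-determinant then controls both the confidence radii and the total regret. We obtain the stated bound and probability for the unmodified algorithm in every dimension $d\ge2$. For $d=1$ the statement needs a small correction, which we supply. The same one-round inequality also gives the eluder-dimension bound.

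## 1 Introduction

Safe bandit algorithms maximize reward while respecting an unknown constraint in every round. For constraints on the expected cost, $\tilde{\mathcal O}(d\sqrt T)$ regret is obtained by combining optimistic rewards with pessimistic costs [5, 8]. Dragazis and Pacchiano [4] apply this principle to constraints on the realized cost, with a scalar action. Their main result [4, Theorem 2] states that, with probability at least $1-\delta'$,

$$
\mathcal R(T)=\mathcal O\!\left(\Big(1+\frac{SL}{\tau}\Big)\max\{\beta_T^r,\beta_T^c\}\sqrt{dT\log\Big(1+\frac{TL^2}{d}\Big)}\right). \tag{1}
$$

Here $S$ and $L$ bound the parameters and the contexts, $\tau$ is the cost threshold, and $\beta_T^r,\beta_T^c$ are confidence radii.

The proof in [4] is the only one we know. It follows the usual template for constrained linear bandits. It shows that the estimated feasible set lies inside the true one, introduces an auxiliary action, and splits the regret into two sums. The first sum is bounded by optimism, and the second by a case analysis of the endpoints of two intervals. A concentration theorem and an elliptic potential lemma are quoted. Since the action is a single number, one may ask the following.

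> *Can the regret be bounded directly from the action played, without decomposing it?*

It can. If the mean reward is positive, the learner plays the largest action it considers safe, so only the cost error matters. Otherwise the best action is zero, so only the reward error matters.

This split by sign comes from the analysis of optimism under one-sided feedback [6; 9, Appendix A]. Charging the cost error divided by $\tau$ for a conservative action is familiar from [5, 8], and the same estimate appears in [4, Lemma 5]. Our concentration argument is the method of mixtures [1, 3], and the potential $w^2/(1+w^2)$ is standard in online regression [2, Chapter 11]. We prove everything we use from these works.

Our contributions are the following.

- We replace the auxiliary action, the feasible-set event and both regret lemmas of [4] by one two-case inequality about real numbers (Lemma 2).
- We prove (1) with explicit constants. Ville's inequality is the only probabilistic theorem quoted.
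- We account for rounds without feedback, obtain probability $1-\delta'$ without retuning the algorithm, and correct the case $d=1$.

## 2 Model and Problem Formulation

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_M=\sqrt{x^\top Mx}$, and $u^+=\max\{u,0\}$.

The model is that of [4]. In round $t$ the learner sees a context $X_t\in\mathbb R^d$, possibly chosen by an adaptive adversary, and picks $\alpha_t\in[0,1]$. The action enters only through $z_t=g(\alpha_t)$, where $g$ is a known increasing bijection of $[0,1]$. We therefore call $z_t$ the action. The observed reward and cost are

$$
R_t=z_t(r_t+\xi_t^r),\qquad C_t=z_t(c_t+\xi_t^c).
$$

In the linear case, $r_t=\langle X_t,\theta^*\rangle$ and $c_t=\langle X_t,\mu^*\rangle$. A round is *informative* if $z_t>0$.

### 2.1 Assumptions

Let $\mathcal G_t$ be the $\sigma$-field generated by the first $t-1$ rounds together with $X_t$ and $z_t$.

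**Assumption 1 (Noise).** There are known $\kappa_r,\kappa_c>0$ such that $\mathbb E[e^{s\xi_t^j}\mid\mathcal G_t]\le e^{s^2\kappa_j^2/2}$ for all $s\in\mathbb R$, all $t$, and $j\in\{r,c\}$.

**Assumption 2 (Bounds).** There are known $S,L>0$ with $\|\theta^*\|,\|\mu^*\|\le S$ and $\|X_t\|\le L$. The threshold $\tau$ is positive.

In [4] the conditioning is written on past rounds only. We read it as including the current context and action, as required by the concentration theorem quoted there.

### 2.2 Constraint Formulation

Fix $\delta\in(0,1)$ and put $b=\kappa_c\sqrt{2\log(1/\delta)}$. An action $z\in[0,1]$ is *feasible* if $z(c_t+b)\le\tau$. Its realized cost can exceed $\tau$ only if $\xi_t^c>b$, which has conditional probability at most $\delta$.

The feasible actions form the interval $[0,h(c_t)]$, where

$$
h(u)=\frac{\tau}{\max\{\tau,\;u+b\}}.
$$

The function $h$ is continuous, equals $1$ for $u\le\tau-b$, and has slope $-\tau/(u+b)^2\in[-1/\tau,0)$ beyond that point. Hence **$h$ is positive, nonincreasing and $1/\tau$-Lipschitz**.

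The regret against the best feasible action is

$$
\mathcal R(T)=\sum_{t=1}^T\ell_t,\qquad \ell_t=h(c_t)\,r_t^+-z_tr_t .
$$

Both the best action and the played action lie in $[0,1]$, so $\ell_t\le|r_t|$.

## 3 The Algorithm

We recall High-Probability Constrained UCB [4, Algorithm 1]. Fix $\lambda>0$ and $\delta'\in(0,1)$, and put $a=L^2/\lambda$. Let $x_t=X_t\mathbf 1\{z_t>0\}$, and let $N(t)$ count the informative rounds before round $t$. Define

$$
\Sigma_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad
\hat\theta_t=\Sigma_t^{-1}\sum_{s<t}(r_s+\xi_s^r)x_s,\qquad
\hat\mu_t=\Sigma_t^{-1}\sum_{s<t}(c_s+\xi_s^c)x_s .
$$

The learner can compute these because it observes $R_s/z_s$ and $C_s/z_s$ in informative rounds. The confidence radii are nondecreasing in $t$:

$$
\beta_t^j=\kappa_j\sqrt{d\log\frac{1+N(t)a}{\delta'}}+\sqrt\lambda\,S,\qquad j\in\{r,c\}.
$$

The upper estimates of the mean reward and mean cost are

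$$
\tilde r_t=\max_{\|\theta-\hat\theta_t\|_{\Sigma_t}\le\beta_t^r}\langle X_t,\theta\rangle,\qquad
\tilde c_t=\max_{\|\mu-\hat\mu_t\|_{\Sigma_t}\le\beta_t^c}\langle X_t,\mu\rangle .
$$

Breaking ties arbitrarily, the algorithm plays

$$
z_1=h(SL),\qquad z_t\in\operatorname*{arg\,max}_{0\le z\le h(\tilde c_t)}z\,\tilde r_t\quad(t\ge2). \tag{2}
$$

### 3.1 The Estimated Feasible Set

In [4] the cost maximization has the extra constraint $\langle X_t,\mu\rangle+b\ge0$, and all actions are allowed when that program is infeasible. This is the same rule as (2). If $\tilde c_t+b<0$, the program is infeasible and $h(\tilde c_t)=1$. Otherwise the extra constraint does not change the maximum.

## 4 The "Good Event"

Enlarging a radius by a factor $K$ raises the bound on its failure probability to the power $K^2$. Put

$$
q=\frac{1+a/d}{1+a},\qquad \varepsilon=(q\delta')^{d/2}.
$$

**Lemma 1.** *For every $K\ge1$,*

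$$
\mathbb P\big(\exists t:\ \|\hat\theta_t-\theta^*\|_{\Sigma_t}>K\beta_t^r\big)\le\varepsilon^{K^2}.
$$

*The same holds for $\hat\mu_t$, $\mu^*$ and $\beta_t^c$.*

The proof is in Appendix A. By a union bound, the event

$$
\mathcal E_K=\big\{\|\hat\theta_t-\theta^*\|_{\Sigma_t}\le\beta_t^r\ \text{ and }\ \|\hat\mu_t-\mu^*\|_{\Sigma_t}\le K\beta_t^c\ \text{ for all }t\big\}
$$

fails with probability at most $\varepsilon+\varepsilon^{K^2}$.

If $d\ge2$, then $\varepsilon\le q\delta'$ and $q\le(2+a)/(2+2a)<1$. We can therefore fix $K$, depending only on $a$, with $q+q^{K^2}\le1$. For example, $K=3$ works whenever $L^2\ge\lambda$. With this choice,

$$
\mathbb P(\mathcal E_K)\ge1-\delta'. \tag{3}
$$

The factor $K$ appears only in the analysis.

The regret proof does not use safety, but safety also follows from Lemma 1. With probability at least $1-\varepsilon$ we have $\tilde c_t\ge c_t$ for all $t$. Since $c_1\le SL$ and $h$ is nonincreasing, every action played is then feasible.

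## 5 Regret Analysis – Linear Case

The following lemma is deterministic and does not use linearity.

**Lemma 2.** *Let $t\ge2$ and suppose $\tilde r_t\ge r_t$. If $z_t=0$, then $\ell_t=0$. If $z_t>0$, then*

$$
\ell_t\le\max\Big\{\tilde r_t-r_t,\ \frac{|r_t|}{\tau}\,|\tilde c_t-c_t|\Big\}.
$$

Regret thus arises only in rounds that update $\Sigma_t$. Summing over them gives the main result. Both proofs are in Appendix B.

**Theorem 1.** *Let $K\ge1$ and $A=(1+K)\max\{\beta_T^r,\ SL\beta_T^c/\tau\}$. On $\mathcal E_K$,*

$$
\mathcal R(T)\le(A+SL)\sqrt{dT\log\Big(1+\frac{TL^2}{\lambda d}\Big)}. \tag{4}
$$

*In particular, if $d\ge2$, then with probability at least $1-\delta'$ the bound (1) holds for all $T$. The implied constant depends only on $\lambda$ and $L$.*

### 5.1 Comparison with the Original Statement

**The constant.** Some dependence on $L$ is unavoidable. Take $T=1$, $X_1=Le_1$, $\theta^*=-Se_1$ and $\tau=b+SL$. The regret is $SL$, while the expression in (1) grows only like $\sqrt{\log L}$.

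**Rounds without feedback.** The proof in [4] applies the potential lemma to $\sum_t\|X_t\|^2_{\Sigma_t^{-1}}$ over all rounds. This sum can grow linearly, because $\Sigma_t$ is frozen while $z_t=0$. Lemma 2 shows that those rounds can be dropped.

**Dimension one.** For $d=1$ the radii are too small for the stated probability.

**Proposition 1.** *There is an instance with $d=1$ on which the algorithm has linear regret with probability at least $(\delta')^{5/8+o(1)}$ as $\delta'\to0$.*

This probability exceeds $\delta'$ for small $\delta'$, even if the algorithm is run with $\delta'/3$. The proof is in Appendix B.3.

To correct the algorithm, use $\max\{d,2\}$ in place of $d$ in the radii. This amounts to appending a zero coordinate to every context, so Theorem 1 gives (1) with probability $1-\delta'$. Without the correction, Theorem 1 with $K=1$ gives (1) with probability at least $1-2\sqrt{\delta'}$.

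## 6 Non-linear Rewards and Costs

Now let $r_t=\theta^*(X_t)$ and $c_t=\mu^*(X_t)$, where $\theta^*$ and $\mu^*$ belong to known classes $\mathcal F^r$ and $\mathcal F^c$ of $[-1,1]$-valued functions. For $j\in\{r,c\}$, let $\hat f_t^j$ be the least-squares fit over $\mathcal F^j$ to the normalized informative observations. Algorithm 2 of [4] uses the confidence sets

$$
\mathcal C_t^j=\Big\{f\in\mathcal F^j:\sum_{s<t,\ z_s>0}\big(f(X_s)-\hat f_t^j(X_s)\big)^2\le\rho_t^j\Big\},
$$

with positive nondecreasing radii $\rho_t^j$. It plays $z_1=h(1)$ and then follows (2), where $\tilde r_t$ and $\tilde c_t$ are the maxima of $f(X_t)$ over these sets.

Call a sequence of contexts *$u$-independent* for a class if each term admits two functions in the class that differ there by more than $u$, while their squared differences on the preceding terms sum to at most $u^2$. The eluder dimension $d_j$ [10] is the greatest length of a sequence that is $u$-independent for $\mathcal F^j$ for some $u\ge T^{-2}$. We take $d_j$ to be at least $1$.

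**Theorem 2.** *If $\theta^*\in\mathcal C_t^r$ and $\mu^*\in\mathcal C_t^c$ for all $t\le T$, then*

$$
\mathcal R(T)\le1+\big(3+4\sqrt{\rho_T^r}\big)\sqrt{d_rT}+\frac1\tau\big(3+4\sqrt{\rho_T^c}\big)\sqrt{d_cT}.
$$

*For finite classes and $\rho_t^j=8\kappa_j^2\log(3|\mathcal F^j|/\delta')$, the hypothesis holds with probability at least $1-\delta'$.*

These are the radii at level $\delta'/3$ that appear in [4, Theorem 3]. For fixed noise levels they are bounded away from zero, so we recover the bound $\mathcal O\big(\sqrt{d_rT\rho_T^r}+\tau^{-1}\sqrt{d_cT\rho_T^c}\big)$ stated there. The proof is in Appendix C.

## 7 Conclusions

The realized-cost constraint enters the regret analysis only through the positivity and the Lipschitz constant of $h$. The same argument therefore applies to any constraint whose largest feasible action is a known, positive, Lipschitz function of the mean cost. One example is the constraint obtained by replacing $b$ with an exact noise quantile.

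# Appendix

## A Good Event

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/p$ with probability at most $p$.

Put $w_t=\|x_t\|_{\Sigma_t^{-1}}$. A rank-one update gives $\det\Sigma_{t+1}=(1+w_t^2)\det\Sigma_t$. Since $\operatorname{tr}(\Sigma_t/\lambda)\le d+N(t)a$, the AM–GM inequality for the eigenvalues yields

$$
D_t:=\log\det(\Sigma_t/\lambda)=\sum_{s<t}\log(1+w_s^2)\le d\log\Big(1+\frac{N(t)a}{d}\Big). \tag{5}
$$

### A.1 Proof of Lemma 1

We treat the reward, as the cost is identical. Let $Y_t=\kappa_r^{-1}\sum_{s<t}\xi_s^rx_s$. By Assumption 1, for each $v\in\mathbb R^d$ the process

$$
\exp\Big(\langle v,Y_t\rangle-\tfrac12\sum_{s<t}\langle v,x_s\rangle^2\Big)
$$

is a $(\mathcal G_t)$-supermartingale started at $1$. So is its average over $v\sim\mathcal N(0,\lambda^{-1}I)$. Completing the square, this average is

$$
M_t=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int e^{\langle v,Y_t\rangle-\frac12\|v\|_{\Sigma_t}^2}\,dv
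=\exp\Big(\tfrac12\|Y_t\|_{\Sigma_t^{-1}}^2-\tfrac12D_t\Big).
$$

Since $\hat\theta_t-\theta^*=\Sigma_t^{-1}(\kappa_rY_t-\lambda\theta^*)$ and $\Sigma_t\succeq\lambda I$,

$$
\|\hat\theta_t-\theta^*\|_{\Sigma_t}\le\kappa_r\|Y_t\|_{\Sigma_t^{-1}}+\sqrt\lambda\,S .
$$

Suppose the left side exceeds $K\beta_t^r$. Then $t\ge2$, because $Y_1=0$. As $z_1>0$, we have $N(t)\ge1$, and hence $1+N(t)a/d\le q\,(1+N(t)a)$. By (5),

$$
\|Y_t\|_{\Sigma_t^{-1}}^2>K^2d\log\frac{1+N(t)a}{\delta'}\ge K^2\Big(D_t+2\log\frac1\varepsilon\Big)\ge D_t+2K^2\log\frac1\varepsilon .
$$

Thus $M_t>\varepsilon^{-K^2}$. By Ville's inequality, this happens for some $t$ with probability at most $\varepsilon^{K^2}$. ∎

## B Regret Analysis – Linear Case

### B.1 Proof of Lemma 2

If $r_t>0$, then $\tilde r_t>0$, so $z_t=h(\tilde c_t)>0$. Hence $\ell_t=r_t\big(h(c_t)-h(\tilde c_t)\big)\le r_t|\tilde c_t-c_t|/\tau$.

If $r_t\le0$, then $\ell_t=-z_tr_t$, which vanishes when $z_t=0$. When $z_t>0$, rule (2) forces $\tilde r_t\ge0$, so $\ell_t\le-r_t\le\tilde r_t-r_t$. ∎

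### B.2 Proof of Theorem 1

On $\mathcal E_K$ we have $\tilde r_t\ge r_t$ in every round. In an informative round $x_t=X_t$, so the Cauchy–Schwarz and triangle inequalities give

$$
\tilde r_t-r_t\le2\beta_t^rw_t,\qquad|\tilde c_t-c_t|\le(1+K)\beta_t^cw_t .
$$

Lemma 2 now gives $\ell_t\le Aw_t$ for $2\le t\le T$. The same holds for $t=1$, since $\ell_1\le S\|X_1\|=\sqrt\lambda Sw_1$.

Also $\ell_t\le SL$, so $(\ell_t^+)^2(1+w_t^2)\le A^2w_t^2+S^2L^2w_t^2$. Therefore

$$
(\ell_t^+)^2\le(A+SL)^2\,\frac{w_t^2}{1+w_t^2}\le(A+SL)^2\log(1+w_t^2).
$$

By Cauchy–Schwarz, $\mathcal R(T)\le(A+SL)\sqrt{TD_{T+1}}$, and (5) gives (4).

Finally, $SL\le\sqrt a\,\beta_T^r$, and $\log(1+y/\lambda)\le\max\{1,1/\lambda\}\log(1+y)$ for $y\ge0$. So (4) implies (1) with the constant $(1+K+\sqrt a)\max\{1,\lambda^{-1/2}\}$. The probability is given by (3). ∎

### B.3 Proof of Proposition 1

Take $\lambda=S=\theta^*=\kappa_r=1$, $\mu^*=0$ and $X_t=L=2$, with standard Gaussian reward noise. After the first round,

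$$
\Sigma_2=5,\qquad\beta_2^r=\sqrt{\log(5/\delta')}+1,\qquad
\tilde r_2=2\Big(\frac{2(2+\xi_1^r)}5+\frac{\beta_2^r}{\sqrt5}\Big).
$$

Thus $\tilde r_2<0$ exactly when $\xi_1^r<-2-\frac{\sqrt5}2\beta_2^r$. This Gaussian tail has probability $(\delta')^{5/8+o(1)}$.

On that event $z_2=0$, so the estimates and radii do not change. By induction, $z_t=0$ for all $t\ge2$. Each of these rounds has regret $2h(0)>0$, whereas the right side of (1) is $\mathcal O(\sqrt{T\log T})$. ∎

## C Non-linear Rewards and Costs

### C.1 Proof of Theorem 2

Let $J$ be the set of informative rounds in $\{2,\dots,T\}$. Since $|r_t|\le1$, Lemma 2 gives

$$
\mathcal R(T)\le1+\sum_{t\in J}|\tilde r_t-r_t|+\frac1\tau\sum_{t\in J}|\tilde c_t-c_t| .
$$

We bound each sum by the pigeonhole argument of [10], integrated over scales as in [7].

Fix $j$, let $f^*\in\mathcal F^j$ be the true function, and write $\rho=\rho_T^j$. Let $f_t$ maximize $f(X_t)$ over $\mathcal C_t^j$. Put $\Delta_t=f_t-f^*$ and $e_t=|\Delta_t(X_t)|\le2$. Both functions lie in $\mathcal C_t^j$, so

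$$
\sum_{s\in J,\ s<t}\Delta_t(X_s)^2\le4\rho .
$$

Fix $u\ge T^{-2}$ and start with $\lceil4\rho/u^2\rceil$ empty lists. Go through the rounds $t\in J$ with $e_t>u$ in order, and append $X_t$ to a list on which the sum of $\Delta_t^2$ is smallest. That sum is at most $u^2$. Every list therefore remains $u$-independent and has length at most $d_j$. Hence

$$
n(u):=\#\{t\in J:e_t>u\}\le\min\{T,d_j\}+\min\{T,\,4\rho d_j/u^2\}.
$$

Using $n(u)\le T$ for $u<T^{-2}$, we obtain

$$
\sum_{t\in J}e_t=\int_0^2n(u)\,du\le\frac1T+2\min\{T,d_j\}+4\sqrt{\rho d_jT}\le(3+4\sqrt\rho)\sqrt{d_jT}.
$$

This proves the regret bound.

For the probability claim we use the standard least-squares argument [10]. Given $f\in\mathcal F^j$, let

$$
V_t=\sum_{s<t,\ z_s>0}(f-f^*)(X_s)^2,\qquad W_t=\sum_{s<t,\ z_s>0}\xi_s^j\,(f-f^*)(X_s).
$$

By Assumption 1, $\exp\big((4W_t-V_t)/(8\kappa_j^2)\big)$ is a supermartingale started at $1$. Ville's inequality and a union bound over $f$ show that, with probability at least $1-\delta'/3$, we have $4W_t-V_t\le\rho_t^j$ for all $f$ and $t$.

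For $f=\hat f_t^j$, least-squares optimality gives $V_t\le2W_t$. Hence $V_t\le\rho_t^j$, that is, $f^*\in\mathcal C_t^j$. A union bound over $j\in\{r,c\}$ completes the proof. ∎
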